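# Accelerated Proximal-Like Algorithms Using the Quasi D-Function for Convex Programs with Several Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** With a fixed proximal parameter, the proximal-like algorithm of Pan and Chen (J. Optim. Theory Appl. 138:95–113, 2008) finds an $\varepsilon$-optimal point after $O(1/\varepsilon)$ subproblems. We ask how far this number can be reduced by changing only the centers of the subproblems. We consider solvable convex programs with $r$ second-order cone constraints and a constraint matrix of full column rank. We assume a strictly feasible starting point, known bounds on its distance to a solution and on its optimality gap, and a kernel with surjective gradient. For fixed $r$ and every quasi D-function, $O(\varepsilon^{-1/2}\log^{r+5/2}(1/\varepsilon))$ subproblems suffice, independently of the dimensions of the cones and without smoothness of the objective. For a class of kernels that includes the entropy, the bound becomes $O(r^{5/2}\varepsilon^{-1/2}\log^{7/2}(r/\varepsilon))$. For deterministic methods, the exponent $1/2$ is optimal for every quasi D-function, and a power of $r$ is unavoidable for the entropy.

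**Keywords** Quasi D-functions · Proximal-like methods · Convex second-order cone programming · Acceleration · Oracle complexity

## 1 Introduction

The problem studied in this paper is the convex second-order cone program (CSOCP)

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}.\tag{1}$$

Here $f:\mathbb R^m\to(-\infty,+\infty]$ is closed, proper and convex, $A$ is an $n\times m$ matrix with $n=\sum_jn_j$, and $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}:\|x_2\|\le x_1\}$ is the second-order cone (SOC). We write $\mathcal F$ for the feasible set and $f_*$ for the optimal value.

For $r=1$, Pan and Chen [1] built a distance $H$ on the cone from a scalar convex function $\phi$ and called it a quasi D-function. For several cones one adds up the distances of the blocks. With $\mathcal D(\zeta,\xi)=H(A\zeta+b,A\xi+b)$, their algorithm repeatedly solves

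$$\min_{\zeta\in\mathcal F}\ \{f(\zeta)+\mu^{-1}\mathcal D(\zeta,\xi)\},\tag{2}$$

taking the previous solution as the center $\xi$, in the manner of [2, 3]. Suppose that $\mu$ is fixed and that $\mathcal D(\zeta^*,\zeta^0)\le D_0$ for a solution $\zeta^*$. By [1, Proposition 4.2(c)], accuracy $\varepsilon$ is reached after $\lceil D_0/(\mu\varepsilon)\rceil$ subproblems. Our question is whether better centers reduce this number when $\mu$ and $\mathcal D$ are left unchanged.

For the squared Euclidean distance, Güler [4] reduced it to its square root. Much less is available for other distances. The accelerated interior method of [5] needs an objective with Lipschitz gradient. The Bregman methods of [6, 7] attain the Euclidean rate under a quadratic triangle scaling inequality, which no quasi D-function satisfies on $\mathcal K$ (Remark 3.1). The recent guarantees in [8, 9] involve additional geometric assumptions or a distortion factor.

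There are also real obstructions. For relatively smooth objectives [10, 11], Dragomir et al. [12] proved that the rate $O(1/N)$ cannot be improved for general kernels. Aguirre and Ostrovskii [13] proved the same, up to a logarithm, for the entropy on the simplex and on positive semidefinite matrices of unit trace. They ask which domains and kernels do permit acceleration.

We show that products of SOCs permit it, at a cost governed by the number of cones and not by their dimensions. Our assumptions, (A1)–(A3) in Sect. 4, are solvability, a strictly feasible start with known distance and gap bounds, full column rank of $A$, and surjectivity of the gradient of the kernel. The last one holds if $\mathcal F$ is bounded or $\phi'(t)\to+\infty$ as $t\to+\infty$. Below, $B$ is a quantity of order $r/\varepsilon$, defined in (11), and $C$ is an absolute constant.

(i) For every $\phi$ admitted in [1], $(C\log B)^{r+5/2}\sqrt{D_0/(\mu\varepsilon)}$ subproblems (2) suffice.

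(ii) If $(\phi'')^{-1/2}$ is concave, as in all three examples of [1], then $Cr^{5/2}(\log B)^{7/2}\sqrt{D_0/(\mu\varepsilon)}$ subproblems suffice.

(iii) For every $\phi$, deterministic methods need order $\sqrt{D_0/(\mu\varepsilon)}$ subproblems in the worst case. For the entropy, the factor $r^{5/2}$ in (ii) cannot be replaced by $r^{c}$ with $c<1/4$.

The upper bounds also hold for relatively smooth objectives, with gradient steps in place of (2). We count subproblems only. The centers are computed from earlier answers without further access to $f$, and we do not bound the arithmetic cost of doing so.

Several ingredients are known. Acceleration by low-dimensional searches goes back to Nemirovski [14], and our aggregation of quadratic minorants is related to [15, 16]. We use the accuracy certificates of [17], which need no monotonicity (see also [18]). We also use a logarithmic summation from online convex optimization [19] and a localization set as in level methods [20]. What we add is a way to treat, at the accelerated rate, any cell that stays away from the axes of the cones, however singular $\phi$ is. Convexity then shows that few cells have to be treated.

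Section 2 collects background material, and Sect. 3 proves the estimates for $H$. The algorithms and the bounds (i) and (ii) are in Sect. 4, and the lower bounds are in Sect. 5. Section 6 concludes.

As to notation, a vector in one SOC is written $x=(x_1,x_2)$, and a vector in the product has blocks $x_j=(x_{j1},x_{j2})$. Norms are Euclidean. From now on, constants hidden in $O(\cdot)$ are absolute. The symbol $\mathbb E$ denotes a finite convex combination; nothing in the paper is random.

## 2 Preliminaries

Throughout, $\phi$ satisfies [1, Property 3.1]. In particular, it is continuous and strictly convex on $\mathbb R_+$, continuously differentiable on $\mathbb R_{++}$, and $\phi'(0+)=-\infty$. Put $d(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t)$.

The spectral values of a vector in one SOC are $\lambda_1(x)=x_1-\|x_2\|$ and $\lambda_2(x)=x_1+\|x_2\|$. Let $h(x)=\phi(\lambda_1(x))+\phi(\lambda_2(x))$. By [1, Lemma 3.2], $h$ is continuous and strictly convex on the cone and continuously differentiable in its interior, with

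$$\nabla h(x)=\big(\phi'(\lambda_1)+\phi'(\lambda_2),\ \nabla_2h(x)\big),\qquad \nabla_2h(x)=\big(\phi'(\lambda_2)-\phi'(\lambda_1)\big)\frac{x_2}{\|x_2\|},\tag{3}$$

where $\nabla_2h(x)=0$ if $x_2=0$. The quasi D-function is $H(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle$. Substituting (3) gives

$$H(w,x)=\sum_{i=1}^2d(\lambda_i(w),\lambda_i(x))+\|w_2\|\,\|\nabla_2h(x)\|-\langle w_2,\nabla_2h(x)\rangle.\tag{4}$$

On the product $\mathcal K$, the symbols $h$ and $H$ denote the sums over the blocks. For $w\in\mathcal K$ and $p,x\in\operatorname{int}\mathcal K$, the three-points identity reads

$$H(w,x)-H(w,p)=H(p,x)+\langle\nabla h(p)-\nabla h(x),w-p\rangle.\tag{5}$$

We use Grünbaum's theorem [21] in the following form: a half-space whose boundary passes through the centroid of a convex body contains at most $2/3$ of its volume. The next lemma is a version of the certificates in [17].

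**Lemma 2.1** *Let $X\subset\mathbb R^l$ be a convex body, $X'$ a nonempty compact convex set, and $U$ a ball of radius $\varrho$. Assume that $(1-\theta)X'+\theta U\subset X$ for some $\theta\in(0,1/2]$. Suppose that a query at $v\in\operatorname{int}X$ returns an affine function $\ell$ with $\ell(v)=0$ and $\ell\le G$ on $U$, where $G>0$ is fixed. Then $O(l\log(2\operatorname{diam}X/(\theta\varrho)))$ queries yield a convex combination of the answers satisfying $\mathbb E\ell\ge-2\theta G$ on $X'$.*

*Proof* Starting from $X$, query the centroid of the current body and intersect the body with $\{\ell\le0\}$. If an answer vanishes identically, use it alone. Otherwise, after the stated number of queries the body has smaller volume than $\theta U$. For every $q\in X'$, some answer is then positive at some point of $(1-\theta)q+\theta U$. Its value at $q$ is at least $-\theta G/(1-\theta)\ge-2\theta G$. The minimax theorem gives the weights. □

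## 3 Transversal Estimates for Quasi D-Functions

This section compares $H$ with the part of $\nabla h$ that is orthogonal to the axis of a cone. One comparison holds for every $\phi$. A second one, which stays informative on the axis, needs the following property.

**Property 3.1** *The function $\phi$ is twice continuously differentiable on $\mathbb R_{++}$, $\phi''>0$, and $(\phi'')^{-1/2}$ is concave.*

Under this property we write $[t,s]=(\phi'(s)-\phi'(t))/(s-t)$ for the divided difference, with $[t,t]=\phi''(t)$.

**Lemma 3.1** *Assume Property 3.1. Let $0\le s_1\le s_2$, $s_2>0$ and $0<t_1\le t_2$. Put $\sigma=s_1/s_2$, $\theta=t_1/t_2$ and $d_i=d(s_i,t_i)$. Then*

$$[t_1,t_2]\,s_2t_2(\sigma-\theta)^2\le8(d_1+d_2).$$

*Proof* Since $(\phi'')^{-1/2}$ is positive and concave on $\mathbb R_{++}$, the function $\phi''(u)$ is nonincreasing and $u^2\phi''(u)$ is nondecreasing. Hence $[t,s]$ is nonincreasing in $s$. Also, $s[t,s]$ is nondecreasing in $s$, because $st[t,s]$ is the mean of $u^2\phi''(u)$ between $t$ and $s$ for the measure $u^{-2}du$. Moreover,

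$$[t,s]\le\sqrt{\phi''(t)\phi''(s)},\qquad 2d(s,t)\ge(s-t)^2\,[t,\max\{s,t\}].\tag{6}$$

The first inequality follows by bounding $(\phi'')^{-1/2}$ below by its chord and integrating. The second follows from the monotonicity of $\phi''$ if $s\le t$, and from the concavity of $\phi'$ if $s>t$.

Let $\Delta_i=s_i-t_i$ and $\beta=\min\{1,t_2/s_2\}$. The facts above give

$$2d_1\ge\beta[t_1,t_2]\Delta_1^2,\qquad 2d_2\ge\beta\phi''(t_2)\Delta_2^2\ge\beta\theta[t_1,t_2]\Delta_2^2.\tag{7}$$

Note that $s_2(\sigma-\theta)=\Delta_1-\theta\Delta_2$ and $t_2(\sigma-\theta)=\Delta_1-\sigma\Delta_2$. If $s_2\ge t_2$, the claim follows from (7) and $s_2^2(\sigma-\theta)^2\le2(\Delta_1^2+\theta\Delta_2^2)$.

If $s_2<t_2$, then $\beta=1$, and multiplying the two identities gives

$$s_2t_2(\sigma-\theta)^2\le\Delta_1^2+\theta\Delta_2^2+2\max\{\Delta_1,0\}|\Delta_2|.$$

By (7), it remains to show that $[t_1,t_2]\Delta_1|\Delta_2|\le3(d_1+d_2)$ when $\Delta_1>0$. In that case $t_1<s_1\le s_2<t_2$. Splitting $\phi'(t_2)-\phi'(t_1)$ at $s_1$ and using (6), we obtain

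$$\begin{aligned}[t_1,t_2]\Delta_1|\Delta_2|&\le[t_1,s_1]\Delta_1^2+[s_1,t_2]\Delta_1|\Delta_2|\\&\le2d_1+\tfrac12\phi''(s_1)\Delta_1^2+\tfrac12\phi''(t_2)\Delta_2^2\le3d_1+d_2.\qquad\square\end{aligned}$$

On one SOC we consider two normalizations, the second only under Property 3.1:

$$\begin{aligned}\text{(I)}\quad&\tau(x)=\|x_2\|,&&a(x)=\phi'(\lambda_2(x))-\phi'(\lambda_1(x));\\ \text{(II)}\quad&\tau(x)=x_1,&&a(x)=2x_1[\lambda_1(x),\lambda_2(x)].\end{aligned}$$

Put $\hat x=x_2/\tau(x)$, with $\hat x=0$ if $\tau(x)=0$. In both cases $\|\hat x\|\le1$, and $\nabla_2h(x)=a(x)\hat x$ at interior points.

**Proposition 3.1** *Use (I), or use (II) under Property 3.1. For $w$ in an SOC and $x$ in its interior,*

$$H(w,x)\ge\tfrac1{64}\,\tau(w)\,a(x)\,\|\hat w-\hat x\|^2,\tag{8}$$

*and $0\le a(x)\le5\|\nabla h(x)\|+4|\phi'(1/2)|+4|\phi'(2)|$.*

*Proof* In both cases, the last two terms of (4) add up to

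$$\tfrac12\tau(w)a(x)\big(\|\hat w-\hat x\|^2-(\|\hat w\|-\|\hat x\|)^2\big).$$

In case (I), either $\tau(w)a(x)=0$ or $\|\hat w\|=\|\hat x\|=1$, so (8) holds. Also $a(x)=\|\nabla_2h(x)\|$.

In case (II), we may assume $w\ne0$. Apply Lemma 3.1 with $s_i=\lambda_i(w)$ and $t_i=\lambda_i(x)$. Since $\|\hat w\|=(1-\sigma)/(1+\sigma)$ and $\|\hat x\|=(1-\theta)/(1+\theta)$,

$$\tau(w)a(x)(\|\hat w\|-\|\hat x\|)^2\le8[t_1,t_2]s_2t_2(\sigma-\theta)^2\le64(d_1+d_2).$$

With (4), this proves (8). Finally, $a(x)\le\|\nabla_2h(x)\|+2t_1\phi''(t_1)$. The monotonicity of $u^2\phi''(u)$ and of $\phi''(u)$ gives

$$t_1\phi''(t_1)\le2\min\{\phi'(2t_1)-\phi'(t_1),\ \phi'(t_1)-\phi'(t_1/2)\}.$$

Use the first entry if $t_1\le1$ and the second otherwise, and note that $|\phi'(t_1)|\le\|\nabla h(x)\|$. □

*Example 3.1* For the entropy $\phi(t)=t\log t-t$, we have $(\phi'')^{-1/2}=\sqrt t$. For $\phi(t)=t\log t-(1+t)\log(1+t)+(1+t)\log2$, we have $(\phi'')^{-1/2}=\sqrt{t(1+t)}$. For $\phi(t)=t^2-\sqrt t$, it is the concave increasing function $(u^{-2}+v^{-2})^{-1/2}$ evaluated at $u=2^{-1/2}$ and $v=2t^{3/4}$. Thus the three examples of [1] have Property 3.1.

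*Remark 3.1* Quadratic triangle scaling asks for a constant $G$ such that

$$H((1-\theta)x+\theta z,(1-\theta)x+\theta z')\le G\theta^2H(z,z').$$

Letting $x\to0$ with $z=(3,0)$ and $z'=(1,0)$ would give $\theta(\phi'(2\theta)-\phi'(\theta))\le d(3\theta,\theta)\le G\theta^2d(3,1)$. Dividing by $\theta$ and summing over $\theta=2^{-k}$ contradicts $\phi'(0+)=-\infty$.

We return to the product cone. Fix $x^0\in\operatorname{int}\mathcal K$ with all spectral values between $\lambda_->0$ and $\lambda_+$, and put $K(c)=\{w\in\mathcal K:H(w,x^0)\le c\}$.

**Proposition 3.2**

(a) *There is a constant $\Gamma$, depending only on $\phi$ and $\lambda_\pm$, such that the following holds for all $B\ge\Gamma r$. The numbers $\|x^0\|$ and $\|\nabla h(x^0)\|$ are at most $B$, the ball of radius $1/B$ about $x^0$ lies in $K(1)$, and*

$$\|w\|\le B(1+H(w,x^0))\qquad\forall w\in\mathcal K.\tag{9}$$

(b) *If the ball of radius $\varrho$ about $w$ lies in $K(c)$, then for all $x\in\operatorname{int}\mathcal K$,*

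$$\varrho\|\nabla h(x)-\nabla h(x^0)\|\le H(w,x)+c.\tag{10}$$

*The same inequality holds for each block separately.*

(c) *Let $V=\prod_j(\mathbb R\times W_j)$, where the $W_j\subset\mathbb R^{n_j-1}$ are subspaces, and let $\Pi$ be the orthogonal projection onto $V$. Then $\nabla h(p)\in V$ for $p\in V\cap\operatorname{int}\mathcal K$. If $x^0\in V$, then $\Pi K(c)\subset K(c)$.*

*Proof* (a) Within distance $\lambda_-/3$ of $x^0$, all spectral values lie between $\lambda_-/2$ and $2\lambda_+$. There $\|\nabla h\|\le2\sqrt r\max|\phi'|$, the maximum being taken over that range. Together with $\|x^0\|\le\sqrt r\lambda_+$, this gives the first assertions. For $t\le\lambda_+$ we have

$$d(s,t)\ge\big(\phi'(\lambda_++1)-\phi'(\lambda_+)\big)(s-\lambda_+-1).$$

Now (9) follows from (4) and $\|w\|\le\sum_j\lambda_2(w_j)$.

(b) For $w'$ in the ball,

$$0\le H(w',x)=H(w,x)+H(w',x^0)-H(w,x^0)-\langle\nabla h(x)-\nabla h(x^0),w'-w\rangle.$$

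Choose $w'$ to maximize the inner product. The hypothesis passes to each block, because the block terms of $H$ are nonnegative.

(c) The first claim follows from (3). The reflection $2\Pi-I$ preserves $\mathcal K$ and $h$, and it fixes $x^0$ and $\nabla h(x^0)$. It therefore preserves the convex set $K(c)$, and $\Pi w$ is the midpoint of $w$ and its reflection. □

## 4 Accelerated Proximal-Like Algorithms for the CSOCP

Let $\psi(\zeta)=h(A\zeta+b)$, so that $\mathcal D$ is the Bregman distance of $\psi$. We work under three assumptions.

(A1) Problem (1) has a solution $\zeta^*$. We are given $\zeta^0\in\operatorname{dom}f$ with $x^0:=A\zeta^0+b\in\operatorname{int}\mathcal K$, and positive numbers $D_0\ge\mathcal D(\zeta^*,\zeta^0)$ and $\Delta_0\ge f(\zeta^0)-f_*$.

(A2) The matrix $A$ has rank $m$.

(A3) The gradient $\nabla\psi$ maps $\operatorname{int}\mathcal F$ onto $\mathbb R^m$.

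*Remark 4.1* Extend $h$ by $+\infty$ outside $\mathcal K$. By (3), $\|\nabla h\|\to\infty$ at the boundary, so $h$ has no subgradient there [22, Theorem 26.1]. The sum and chain rules [22, Theorems 23.8 and 23.9] then place the solution of (2) in $\operatorname{int}\mathcal F$, as in [1, Proposition 4.1]. They do the same for any minimizer of $\psi$ minus a linear function. Such a minimizer exists if $\mathcal F$ is bounded or $\phi'(+\infty)=+\infty$, so either condition implies (A3). The second condition holds for $t\log t-t$ and $t^2-\sqrt t$, but not for the remaining function in Example 3.1.

Fix $\mu>0$ and $0<\varepsilon\le D_0/\mu$, and set

$$\alpha=\frac{\mu\varepsilon}{4D_0},\qquad B=\Gamma r\,(1+D_0+\mu\Delta_0)\Big(1+\frac1{\mu\varepsilon}\Big).\tag{11}$$

Here $\Gamma$ is the constant of Proposition 3.2, enlarged to exceed both $|\phi'(1/2)|+|\phi'(2)|$ and a sufficiently large absolute constant. Thus $1/B\le\alpha\le1/4$ and $r\le B$, and $B$ does not depend on the dimensions.

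For general $A$, the function $\psi$ has no rotational symmetry. We therefore work in $\mathcal K$ and move the affine constraint into the objective:

$$F(w)=\begin{cases}\mu f(\zeta)+\alpha H(w,x^0),&w=A\zeta+b\in\mathcal K,\\+\infty,&\text{otherwise.}\end{cases}$$

Adding a constant to $f$ does not affect the algorithms, so in the analysis we take $f_*=0$. Then $F\ge\alpha H(\cdot,x^0)\ge0$ and $F(x^0)\le B$.

**Lemma 4.1** *Given $p\in\operatorname{int}\mathcal K$ and $y\in\mathbb R^n$, one subproblem (2) yields $x\in\operatorname{int}\mathcal K\cap\operatorname{dom}F$ such that*

$$F(w)\ge F_{p,y}(w):=F(x)+\langle y,w-x\rangle+H(w,x)-(1-\alpha)H(w,p)\qquad\forall w\in\mathcal K.\tag{12}$$

*Proof* By (A3), choose the center $\xi$ with

$$\nabla\psi(\xi)=A^T\big(\alpha\nabla h(x^0)+(1-\alpha)\nabla h(p)+y\big).$$

Let $\zeta$ solve (2), and put $x=A\zeta+b$. Then $x$ minimizes $G=F-\langle y,\cdot\rangle+(1-\alpha)H(\cdot,p)$. The optimality condition $\nabla\psi(\xi)-\nabla\psi(\zeta)\in\mu\,\partial f(\zeta)$ gives $G(w)\ge G(x)+H(w,x)$. This is (12) with the additional nonnegative term $(1-\alpha)H(x,p)$ on the right. □

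A *call* is one use of Lemma 4.1, together with the value of $f$ at the solution. Each $F_{p,y}$ is known explicitly, and it equals $\alpha h$ plus an affine function. Let $\hat F$ be the maximum of the minorants obtained so far. Let $F^\circ$ be the least value of $F$ at $x^0$ and the points returned so far. Define

$$Z_0=(1-B^{-2})K(B)+B^{-2}x^0,\qquad Z=\{w\in Z_0:\hat F(w)\le F^\circ-1/B\}.$$

The set $Z$ is compact and convex, and it shrinks as calls are made. By Proposition 3.2(a), each $w\in Z_0$ has $\|w\|\le B^3/2$ and is the center of a ball of radius $B^{-3}$ contained in $K(B)$.

It suffices to make $Z$ empty. Indeed, $z=(1-B^{-2})(A\zeta^*+b)+B^{-2}x^0$ belongs to $Z_0$, and $F(z)\le\alpha D_0+1/B$. Hence

$$Z=\emptyset\quad\Longrightarrow\quad F^\circ<\alpha D_0+2/B\le\mu\varepsilon,\tag{13}$$

and the point attaining $F^\circ$ is $\varepsilon$-optimal.

We empty $Z$ one cell at a time. Fix normalization (I), or (II) under Property 3.1. A *cell* is specified by $J\subset\{1,\dots,r\}$ and, for each $j\in J$, a radius $\rho_j$ with $B^{-8}\le\rho_j\le B^3$ and a unit vector $u_j\in\mathbb R^{n_j}$. We require $u_{j1}=0$ in case (I) and $u_j=(1,0)$ in case (II), so that $\langle u_j,w_j\rangle\le\tau(w_j)$. With $c_j(w)=\frac12-\langle u_j,w_j\rangle/\rho_j$, the cell is

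$$\mathcal C=\{w\in Z_0:\ c_j(w)\le0,\ \tau(w_j)\le\rho_j\ \ (j\in J),\quad\|w_{j2}\|\le B^{-8}\ \ (j\notin J)\}.$$

Write $c=(c_j)_{j\in J}$ and $P(w)=B^2\sum_{j\in J}\max\{c_j(w),0\}$. For $\kappa\in[0,B^2]^J$, a *call at $(p,\kappa)$* uses $y=-\sum_j\kappa_j\nabla c_j$, so that $\langle y,w-x\rangle=\langle\kappa,c(x)-c(w)\rangle$. To its answer $x$ we attach the affine function

$$\ell(q,\kappa')=(1-\alpha)\langle\nabla h(p)-\nabla h(x),q-p\rangle+\langle\kappa-\kappa',c(x)\rangle,$$

which vanishes at $(p,\kappa)$. Its slope may be very large, but the following one-sided bound is enough for Lemma 2.1.

**Lemma 4.2** *If $\|q-x^0\|\le B^{-15}$ and $\kappa'\in[0,2B^{-15}]^J$, then $\ell(q,\kappa')\le B^{14}$.*

*Proof* By (9), $|c_j|\le B^{10}$ on $K(1)$, and $|c_j(x)|\le B^{10}(1+F(x))$. Put $\sigma=B^{-14}$. Applying (5) and (10) at $w=x^0$ gives

$$\langle\nabla h(p)-\nabla h(x),q-p\rangle\le(1+\sigma)H(x^0,x)-(1-\sigma)H(x^0,p)+2\sigma.$$

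Multiply by $1-\alpha$ and use $(1-\alpha)(1+\sigma)\le1-\sigma$. Then (12) at $w=x^0$ yields

$$\ell(q,\kappa')\le(1-\sigma)\big(B-F(x)+\langle\kappa,c(x^0)\rangle\big)+\langle\sigma\kappa-\kappa',c(x)\rangle+2\sigma.$$

The first inner product is at most $B^{13}$. The second is at most $(1+F(x))/B$, and $F(x)\ge0$. □

A convex combination of calls defines a *state* $(\bar x,\Phi)$ by $\bar x=\mathbb Ex$ and $\Phi=\mathbb EF(x)+P(\bar x)$. Every state satisfies

$$\Phi\ge F(\bar x)+P(\bar x),\qquad\Phi\ge F^\circ.\tag{14}$$

**Lemma 4.3**

(a) *With $O(r\log B)$ calls one obtains a state such that $\hat F\ge\Phi-2B$ on $\mathcal C$.*

(b) *Let $(\bar x,\Phi)$ be a state with $\Phi\le4B$. Let $V$ be as in Proposition 3.2(c), with $\dim V\le5r$, $x^0,\bar x\in V$, and $u_{j2}\in W_j$ for $j\in J$. Then $O(r\log B)$ calls, at points $p\in V$ with $\tau(p_j)\ge\rho_j/4$ for $j\in J$, give a state $(\bar x^+,\Phi^+)$ with the following properties. Put $\delta=\mathbb EH(p,x)$ and $w^\perp=w-\Pi w$. Then*

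$$\Phi^+\le\Phi-\tfrac34\delta+B^{-5},\qquad\mathbb E\|\nabla h(x)\|\le B^{17},\tag{15}$$

$$\hat F(w)\ge\Phi^+-B^{-5}+\mathbb E\big[\alpha H(w,x)-(1-\alpha)\langle\nabla h(x),w^\perp\rangle\big]\qquad\forall w\in\mathcal C.\tag{16}$$

*Proof* We begin with (b). Let

$$X_s=\{q\in V\cap K(B^3):c_j(q)\le s\ \ (j\in J)\}\times[0,B^2]^J.$$

By (14), $\bar x\in K(B^3)$ and $c_j(\bar x)\le4/B$, so $X_{1/8}$ is nonempty. Let $U\subset V\times\mathbb R^J$ be the ball of radius $B^{-15}$ about $(x^0,B^{-15}\mathbf 1)$, and let $\theta=B^{-20}$. Since $|c_j|\le B^{10}$ on $K(1)$, we have $(1-\theta)X_{1/8}+\theta U\subset X_{1/4}$.

By (9), $\operatorname{diam}X_{1/4}\le B^5$. An interior point $(p,\kappa)$ of $X_{1/4}$ has $p\in\operatorname{int}\mathcal K$, because $V$ contains the axes of all the cones. It also has $\tau(p_j)\ge\langle u_j,p_j\rangle\ge\rho_j/4$. Lemmas 2.1 and 4.2 now give weights with $\mathbb E\ell\ge-B^{-5}$ on $X_{1/8}$, after $O(r\log B)$ calls.

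Because $\nabla h(p)\in V$, identity (5) gives, for every $\kappa'$,

$$\begin{aligned}F_{p,y}(w)={}&F(x)+\langle\kappa',c(x)\rangle-\langle\kappa,c(w)\rangle+\ell(\Pi w,\kappa')\\&+(1-\alpha)H(p,x)+\alpha H(w,x)-(1-\alpha)\langle\nabla h(x),w^\perp\rangle.\end{aligned}$$

Choose $\kappa'\in[0,B^2]^J$ with $\langle\kappa',c(\bar x^+)\rangle=P(\bar x^+)$. If $w\in K(B^3)$ and all $c_j(w)\le1/8$, then $(\Pi w,\kappa')\in X_{1/8}$ by Proposition 3.2(c). For such $w$, averaging gives

$$\hat F(w)+P(w)\ge\Phi^++\tfrac34\delta-B^{-5}+\mathbb E\big[\alpha H(w,x)-(1-\alpha)\langle\nabla h(x),w^\perp\rangle\big].\tag{17}$$

For $w\in\mathcal C$ this implies (16). For $w=\bar x$, together with (14), it gives the first part of (15).

Next apply (17) at $w=(1-B^{-12})\bar x+B^{-12}x^0\in V$. This point has $c_j(w)\le1/8$ and $F(w)+P(w)\le6B$. Hence $\mathbb EH(w,x)\le7B^2$. The ball of radius $B^{-13}$ about $w$ lies in $K(B^3)$, so (10) gives the second part of (15).

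For (a), fix $p=x^0$ and apply Lemmas 2.1 and 4.2 in the variable $\kappa$ alone, with $X=X'=[0,B^2]^J$. If $J=\emptyset$, make one call. We obtain $\mathbb E\langle\kappa,c(x)\rangle\ge P(\bar x)-B^{-5}$. For $w\in\mathcal C$, averaging the minorants in (12) then gives $\hat F(w)\ge\Phi-B^{-5}-H(w,x^0)\ge\Phi-2B$. □

The following procedure removes a cell from $Z$. Let $T=\lceil704\sqrt{r\log B/\alpha}\,\rceil$.

**Procedure 4.1** Obtain a state from Lemma 4.3(a), and stop if $Z\cap\mathcal C=\emptyset$. Otherwise run one phase for each $\Theta=2B,B,B/2,\dots$ with $\Theta\ge1/B$. A phase starts with $Q_j(\omega)=B^{-7}\|\omega\|^2$ on $\mathbb R^{n_j-1}$ for $j\in J$. It consists of $2T$ steps of the following form.

1. Let $W_j$ be spanned by $x^0_{j2}$, $\bar x_{j2}$ and, if $j\in J$, by $u_{j2}$ and the minimizer of $Q_j$.
2. Replace the state by the one given by Lemma 4.3(b).
3. Call the step *short* if $\delta\le\Theta/T$. After a short step, add to each $Q_j$ the quadratic

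$$G_j(\omega)=\mathbb E\Big[a(x_j)\Big(\frac{\alpha}{64}\|\omega-\hat x_j\|^2-(1-\alpha)\langle\hat x_j^\perp,\omega\rangle\Big)\Big],$$

where $\perp$ denotes the component orthogonal to $W_j$.

**Proposition 4.1** *Procedure 4.1 is well defined, makes $O(r^{3/2}\alpha^{-1/2}\log^{5/2}B)$ calls, and ends with $Z\cap\mathcal C=\emptyset$.*

*Proof* If the procedure does not stop at once, the initial state has $\Phi\le F^\circ+2B\le3B$. There are $O(\log B)$ phases, and at most $B^2$ steps in all. By (15), the total increase of $\Phi$ is at most $B^{-3}$. So $\Phi\le4B$ throughout, Lemma 4.3(b) always applies, and the count of calls follows.

The *gap* $\Phi-\min_{\mathcal C}\hat F$ is initially at most $2B$. We show that a phase which starts with gap at most $\Theta$ ends with gap at most $\Theta/2$. The final gap is then less than $1/B$, and (14) gives $Z\cap\mathcal C=\emptyset$.

If at least $T$ steps of the phase are not short, then $\Phi$ falls by at least $\frac34\Theta-B^{-3}\ge\Theta/2$. Since $\hat F$ only increases, we are done. Assume therefore that at least $T$ steps are short, and fix $w\in\mathcal C$.

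The bracket in (16) is a sum over the blocks. For $j\notin J$, (10) gives $\|\nabla h(x_j)\|\le B+B^3(H(w_j,x_j)+B)$. As $\|w_{j2}\|\le B^{-8}$ and $\alpha\ge1/B$, such a block contributes at least $-2B^{-4}$. For $j\in J$, we use (8) and $\nabla_2h(x_j)=a(x_j)\hat x_j$. Each short step thus yields

$$\hat F(w)\ge\Phi_{\rm end}-4B^{-3}+\sum_{j\in J}\tau(w_j)\,G_j(\hat w_j),\tag{18}$$

where $\Phi_{\rm end}$ is the value of $\Phi$ at the end of the phase.

Fix $j\in J$ and a short step. Let $S$ and $\nu=\frac{\alpha}{64}\mathbb Ea(x_j)$ be the coefficients of $\|\omega\|^2$ in $Q_j$ and $G_j$. Let $\gamma=\mathbb E[a(x_j)\hat x_j^\perp]$. The minimizer of $Q_j$ lies in $W_j$, and $\|\omega-\hat x_j\|^2\ge\|\omega^\perp\|^2-2\langle\hat x_j^\perp,\omega^\perp\rangle$. Hence

$$Q_j(\omega)\ge\min Q_j+S\|\omega^\perp\|^2,\qquad G_j(\omega)\ge\nu\|\omega^\perp\|^2-\|\gamma\|\,\|\omega^\perp\|.$$

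Now apply (8) with $p_j$ in place of $w$. Since $\hat p_j\in W_j$ and $\tau(p_j)\ge\rho_j/4$, we get $\mathbb E[a(x_j)\|\hat x_j^\perp\|^2]\le256\delta/\rho_j$. By the Cauchy–Schwarz inequality, $\|\gamma\|^2\le(64\nu/\alpha)(256\delta/\rho_j)$. Therefore

$$\min(Q_j+G_j)\ge\min Q_j-\frac{\|\gamma\|^2}{4(S+\nu)}\ge\min Q_j-\frac{64^2\,\Theta}{\alpha\rho_jT}\cdot\frac{\nu}{S+\nu}.$$

The weights $a(x_j)$, which may be large, enter only through the last ratio. That ratio is at most $\log((S+\nu)/S)$. By Proposition 3.1 and (15), $\nu\le B^{18}$, so $S$ stays between $B^{-7}$ and $B^{21}$. The ratios in one phase thus add up to at most $28\log B$. Since $\|\hat w_j\|\le1$,

$$\sum_{\text{short steps}}G_j(\hat w_j)\ge-B^{-7}-\frac{28\cdot64^2\,\Theta\log B}{\alpha\rho_jT}.$$

Average (18) over the short steps, and use $\tau(w_j)\le\rho_j\le B^3$. This gives

$$\hat F(w)\ge\Phi_{\rm end}-5B^{-3}-\frac{28\cdot64^2\,r\Theta\log B}{\alpha T^2}\ge\Phi_{\rm end}-\frac\Theta2.\qquad\square$$

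It remains to choose the cells. Both algorithms below return the feasible point at which $F^\circ$ is attained.

**Algorithm 4.1** (any $\phi$, normalization (I)) Let $L$ be the least integer with $2^LB^{-8}\ge B^3/2$. Run through the indices $i\in\{0,\dots,L\}^r$ in order of nondecreasing $\sum_ji_j$. For each index put

$$\rho_j=2^{i_j}B^{-8},\qquad J=\{j:i_j\ge1\},\qquad Y_i=\{w\in Z:\|w_{j2}\|\le\rho_j\ \ \forall j\}.$$

If $Y_i\ne\emptyset$, let $v_j$ be the point of least norm in $\{w_{j2}:w\in Y_i\}$ for $j\in J$. Apply Procedure 4.1 with $u_j=(0,v_j/\|v_j\|)$.

**Algorithm 4.2** (Property 3.1, normalization (II)) While $Z\ne\emptyset$, find the centroid $t$ of

$$Y=\{(w_{11},\dots,w_{r1}):w\in Z\}+[-B^{-4},B^{-4}]^r,$$

and apply Procedure 4.1 with $J=\{1,\dots,r\}$ and $\rho_j=4t_j/3$.

We can now prove the main result.

**Proposition 4.2** *Assume (A1)–(A3), let $0<\varepsilon\le D_0/\mu$, and define $B$ by (11). There is an absolute constant $C$ such that the following hold.*

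(a) *Algorithm 4.1 returns $\zeta\in\operatorname{int}\mathcal F$ with $f(\zeta)-f_*\le\varepsilon$ after solving at most*

$$(C\log B)^{r+5/2}\sqrt{D_0/(\mu\varepsilon)}$$

*subproblems (2), all with the same $\mu$.*

(b) *Under Property 3.1, Algorithm 4.2 does so with at most*

$$Cr^{5/2}(\log B)^{7/2}\sqrt{D_0/(\mu\varepsilon)}$$

*subproblems.*

*Proof* (a) We show by induction that $Y_i$ is empty once $i$ has been processed. Let $j\in J$. The index obtained by lowering $i_j$ by one was processed earlier, so $\|w_{j2}\|>\rho_j/2$ on $Y_i$. If $Y_i\ne\emptyset$, then $\|v_j\|>\rho_j/2$, and convexity gives $\langle u_j,w_j\rangle\ge\|v_j\|$ on $Y_i$. Thus the whole of $Y_i$ lies in the single cell chosen by the algorithm, and Proposition 4.1 removes it.

For the last index, $Y_i=Z$. So $Z$ is empty after at most $(L+1)^r$ cells, where $L=O(\log B)$. Apply (13) and Proposition 4.1, absorbing $r^{3/2}$ into $C^r$.

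(b) On $Z_0$ we have $B^{-3}\le w_{j1}\le B^3/2$. Hence the radii are admissible and $t_j/3\ge B^{-4}$. The cell consists of all $w\in Z_0$ with $|w_{j1}-t_j|\le t_j/3$ for every $j$. After its removal, the new set $Y$ is a convex subset of the old one that does not contain $t$. By Grünbaum's theorem, its volume is at most $2/3$ of the old volume. The volume is initially at most $B^{3r}$, and it is at least $B^{-4r}$ as long as $Z\ne\emptyset$. So $O(r\log B)$ cells suffice, and we conclude as in (a). □

The analysis uses the subproblems only through (12). It therefore extends to gradient steps.

**Proposition 4.3** *Assume (A1)–(A3). Let $f=f_1+f_2$, where both terms are closed, proper and convex. Suppose that $f_1$ is differentiable on $\operatorname{int}\mathcal F$ and that $L_f\psi-f_1$ is convex there for some $L_f>0$. Then Proposition 4.2 holds with $\mu=1/(2L_f)$ when $f_1$ is replaced, in each subproblem, by its linearization at one suitable point.*

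*Proof* Given $p$, use (A3) to choose $\xi'$ with $\nabla\psi(\xi')=A^T\nabla h(p)$. By (5), $H(A\zeta+b,p)\ge\mathcal D(\zeta,\xi')$ on $\mathcal F$. Linearizing $f_1$ at $\xi'$ turns $F$ into a function $\tilde F\le F$. At interior feasible points, $F(x)\le\tilde F(x)+\frac12H(x,p)$.

The linearized subproblem is solvable, because (A3) allows an affine minorant of its objective to be absorbed into the center. Apply the proof of Lemma 4.1 to $\tilde F$ and keep the term $(1-\alpha)H(x,p)$. Since $1-\alpha\ge1/2$, we obtain (12) for $F$. □

## 5 Lower Bounds

In this section a *method* is deterministic. It knows $\phi,A,b,\mu,\zeta^0,f(\zeta^0),D_0$ and $\Delta_0$. It chooses centers $\xi^1,\dots,\xi^N\in\operatorname{int}\mathcal F$ adaptively, receives the solution of (2) and its objective value for each, and outputs $\xi^{N+1}\in\mathcal F$. Part (a) below adapts the resisting oracle of Nemirovski and Yudin [23]. Part (b) adapts the construction of [13], whose smoothing is not needed here.

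**Proposition 5.1** *Let $\mu>0$ and $N\ge1$, and put $M=N+1$.*

(a) *For every $\phi$ and every sufficiently small $D_0>0$, with a threshold depending only on $\phi$, there are data with $r=1$ and $\Delta_0=D_0/\mu$ such that, for every method, some $f$ satisfies (A1)–(A3) and*

$$f(\xi^M)-f_*\ge\frac{D_0}{16\mu M^2}.$$

(b) *For $\phi(t)=t\log t-t$, there are data with $r=8M^2$, $x^0=\mathbf 1$, $D_0=2r\log r$ and $\Delta_0=r/\mu$ such that, for every method, some $f$ satisfies (A1)–(A3) and*

$$f(\xi^M)-f_*\ge\frac{D_0}{4\mu M\log r}.$$

*Proof* (a) Take $m=2M$, $A\zeta+b=(1,\frac12,\zeta)$ and $\zeta^0=0$. Then $\mathcal F$ is a ball. We have $\nabla\psi(\zeta)=g(\zeta)\zeta$, where

$$g(\zeta)=\frac{\phi'(1+t)-\phi'(1-t)}{t},\qquad t=\sqrt{1/4+\|\zeta\|^2}.$$

Thus $g\ge g_0:=\phi'(3/2)-\phi'(1/2)>0$, and $g\le4g_0$ near $0$. Define $\varrho$ by $D_0=2g_0\varrho^2$. For small $D_0$, all $\zeta$ with $\|\zeta\|\le\varrho$ are feasible and satisfy $\mathcal D(\zeta,0)\le D_0$.

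Put $\delta=\varrho/(2M^{3/2})$ and $\gamma=g_0\delta/(2\mu)$. On receiving $\xi^k$, choose a unit vector $v_k$ orthogonal to $\xi^1,\dots,\xi^k$ and $v_1,\dots,v_{k-1}$. For $k\le N$, answer with the solution $\zeta^k$ of (2) for

$$f_k(\zeta)=\gamma\max_{i\le k}\{\langle v_i,\zeta\rangle-i\delta\}.$$

Finally set $f=\max\{f_M,-2\gamma M\delta\}$.

Optimality gives $g(\zeta^k)\zeta^k\in g(\xi^k)\xi^k-\mu\gamma\operatorname{conv}\{v_1,\dots,v_k\}$. Hence $\langle v_k,\zeta^k\rangle\ge-\delta/2$, and $\langle v_i,\zeta^k\rangle=0$ for $i>k$. So $f=f_k$ near $\zeta^k$, and the answers are correct for $f$. The value $f(0)=-\gamma\delta$ does not depend on the choices made.

The minimum $f_*=-2\gamma M\delta$ is attained at $-\varrho M^{-1/2}\sum_iv_i$, whereas $f(\xi^M)\ge-\gamma M\delta$. The difference is at least $\gamma M\delta=D_0/(16\mu M^2)$. Also $f(0)-f_*\le D_0/\mu$.

(b) Take all $n_j=1$, and let $\zeta\mapsto A\zeta+b$ parametrize the hyperplane $\sum_jx_j=r$. We identify $\zeta$ with $x$. On the feasible simplex, $H(x,\mathbf 1)=2\sum_jx_j\log x_j\le D_0$.

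On receiving $\xi^k$, choose an unused index $j_k$ with $\xi^k_{j_k}\le r/(r-N)\le32/31$. For $k\le N$, answer with the solution $x^k$ of (2) for

$$f_k(x)=\mu^{-1}\max_{i\le k}\{-x_{j_i}-2i\},$$

and set $f=f_M$.

By optimality, $x^k_j$ is proportional to $\xi^k_j\exp(\theta_j/2)$, where $\theta$ is a probability vector. Both $x^k$ and $\xi^k$ have coordinate sum $r$, so $x^k_{j_k}\le\exp(1/2)\,\xi^k_{j_k}<2$. All later affine pieces are therefore inactive near $x^k$, and the answers are correct for $f$.

We have $f(\mathbf 1)=-3/\mu$ and $f\ge-(r+2)/\mu$ on the simplex, so the stated $\Delta_0$ is valid. Moreover, $f(\xi^M)\ge-4M/\mu$. Spreading the mass equally over the chosen coordinates shows that $f_*\le-8M/\mu$. The difference is at least $4M/\mu=D_0/(4\mu M\log r)$. □

*Remark 5.1* In (b), let $\varepsilon$ be half of the stated error. Then $\log B=O(\log M)$ and $D_0/(\mu\varepsilon)=O(M\log M)$, while $r=8M^2$ and $M-1$ subproblems do not suffice. Hence no bound of the form $r^{c}(\log B)^{O(1)}\sqrt{D_0/(\mu\varepsilon)}$ can hold with $c<1/4$.

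## 6 Conclusions

Under (A1)–(A3) and for a fixed number of cones, a suitable choice of centers reduces the number of proximal-like subproblems from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$, up to logarithms. This holds for every quasi D-function, for nonsmooth objectives, and uniformly in the dimensions of the cones. The exponent is optimal for deterministic methods. For the entropy, a polynomial dependence on the number of cones is both sufficient and necessary, with an exponent between $1/4$ and $5/2$.

We have not determined that exponent or the necessary power of the logarithm. Nor have we decided whether the exponential dependence on $r$ in Proposition 4.2(a) can be avoided without Property 3.1. Our algorithms rely on centroids and auxiliary convex problems, and a version with inexpensive centers remains to be found.
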